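# Depth-First Tree Search Walls Itself In: The Expected Runtime of Randomised DFS on Large N-Puzzles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Everitt and Hutter estimated the expected runtime of breadth-first search (BFS) and depth-first search (DFS) from branching factors and goal probabilities, with the N-puzzle as a main application. We prove lower bounds that limit how far such estimates can be extended. Consider DFS tree search with path checking, randomised move order and radius $R$. Assume, for some fixed $\eta>0$, that the board has side at least $R^\eta$ and that the goal probabilities on the first $R^\eta$ levels tend to zero. Then the expected runtime is $\mu^{R+o(R)}$, where $\mu$ is the growth rate of self-avoiding paths in the puzzle. The average case thus has the same exponent as exhaustive search, however many goals the deeper levels contain, and it is exponentially larger than the worst case of BFS. We also show that on every board the search needs superpolynomial time to reach a distant level, with high probability and under any schedule of restarts. Both results come from short paths that enclose regions containing very many paths. The results are asymptotic, and the constants are large.

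## 1 Introduction

A choice between search algorithms is often best made by comparing expected runtimes, since the worst case may be far from typical. Everitt and Hutter (2015) developed this approach for BFS and DFS. In their model, each node on level $i$ is a goal independently with probability $p_i$. For general graphs they estimate DFS runtime from the average number of nodes reachable from its first path. The estimates agree well with experiments on the 8-puzzle, where DFS overtakes BFS once goals are deep and plentiful.

Their DFS analysis assumes that the first descent runs into no serious obstacle. Three questions follow:

- Can the assumption be removed at a moderate cost in accuracy?
- Does the predicted advantage of DFS persist on larger puzzles?
- If some descents are bad, can restarts avoid them?

We show that for randomised DFS tree search on sufficiently large puzzles, all three answers are negative.

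Section 1.1 describes the results and Section 2 reviews related work. Definitions are given in Section 3. The main construction occupies Sections 4 and 5, and the runtime bounds are derived in Section 6. Section 7 concludes, and Appendix A lists the notation.

### 1.1 Informal Overview of Results

DFS tree search remembers only its current path, and refuses to step onto it. The path therefore acts as a wall. If it surrounds a goal-free region and then enters it, the search enumerates every self-avoiding path in the region, up to the radius, before it gets out. We call such a region a *trap*.

The probability of building a trap is at least exponential in minus the length of its wall. The cost can be exponential in its volume. One might expect the wall to be about as large as the volume in a graph of exponential growth, such as the N-puzzle. We show that the wall can be an arbitrarily small fraction of the volume. Moreover, paths inside the trap can branch almost as fast as paths in the whole puzzle.

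This has the following consequences. Here $\mu\in[2,3]$ is the growth rate of self-avoiding paths, and the move order is randomised.

1. **The average case has the worst-case exponent** (Corollary 10). If the board has side at least $R^\eta$ and $\max_{i\le R^\eta}p_i\to0$, the expected runtime is $\mu^{R+o(R)}$. Every node beyond level $R^\eta$ may be a goal.
2. **There is no decision boundary in this regime** (Proposition 11). BFS exhausts the first $R$ levels in time $\beta^{R+o(R)}$ for a constant $\beta<\mu$.
3. **A small constant goal density does not help** (Theorem 9). If all $p_i$ equal a small enough constant and the board has side at least $R^{1/10}$, BFS takes constant expected time and DFS exponential expected time.
4. **Typical runs are superpolynomial** (Theorem 12). For every $K$ and all large $g$, the probability of reaching level $g$ within $g^K$ steps is at most $\exp(-g^{1/4})$, on every board and with every radius. Restarts therefore cannot make the search polynomial.

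## 2 Literature Review and Contribution

### 2.1 Literature Review

**Runtime prediction.** Knuth (1975) estimated the size of a backtrack tree by sampling, and Korf, Reid and Edelkamp (2001) predicted the cost of IDA*, including on sliding-tile puzzles. Everitt and Hutter (2015) studied the expected time to the first goal. Since then, Dimitrov, Minchev and Zhuang (2024) have located the BFS vs. DFS threshold in random ordered trees. Platnick et al. (2025) compare BFS with restarting random walks, and Asai (2026) studies the expected behaviour of greedy best-first search. These analyses do not address a search that is obstructed by its own path.

**Heavy tails.** Gomes et al. (2000) observed heavy-tailed runtimes in backtracking and removed them by restarts; see also Luby, Sinclair and Zuckerman (1993). Cohen and Beck (2018) report similar behaviour in planning. Chen, Gomes and Selman (2001) prove heavy tails in abstract tree models. Exponential lower bounds for backtracking on satisfiable formulas are known for random and for specially constructed instances (Achlioptas, Beame and Molloy, 2004; Alekhnovich, Hirsch and Itsykson, 2005).

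**Self-avoiding walks.** It is well known that a growing self-avoiding walk on a lattice can trap itself (Hemmer and Hemmer, 1984). We borrow several techniques from this area and from combinatorics. Bridges are due to Hammersley and Welsh (1962), and we use the general bridge theorem of Grimmett and Li (2018). Pairing walks with equal endpoints to obtain many cycles goes back to Hammersley (1961). Lemma 4 uses disjoint parallel routes, as is common in hypercube percolation (Ajtai, Komlós and Szemerédi, 1982). Merging cycles along a spanning tree is standard for Gray codes (Mütze, 2023).

### 2.2 Our Contribution

We determine the exponential rate of the expected runtime of randomised DFS tree search on a standard state space, under the assumptions above. To our knowledge, no superpolynomial lower bound was known for this search on the N-puzzle when goals are plentiful. The new ingredient is the trap of Proposition 7.

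## 3 Preliminaries

### 3.1 The N-Puzzle

The board has $n\times n$ cells, holding $N=n^2-1$ distinct tiles and a blank. Moves are named $\mathsf N,\mathsf E,\mathsf S,\mathsf W$ after the direction in which the blank travels. For a state $s$ and a word $w$ of moves, $sw$ is the resulting state, and $w^{-1}$ is the word that retraces $w$.

Let $G$ be the graph of states reachable from the start when the board is extended to $\mathbb Z^2$. The finite puzzle graph is a subgraph of $G$. A word that returns one state of $G$ to itself does so for every state. Hence $G$ is a Cayley graph, and a construction made from one state can be repeated from any other. It can also be rotated or reflected.

Paths and cycles are always self-avoiding. Let $\sigma_r$ be the number of paths of length $r$ from a fixed state of $G$. The *connective constant* $\mu=\lim_r\sigma_r^{1/r}$ exists by submultiplicativity, and $2\le\mu\le3$.

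We use three known facts.

- **(F1)** On an $\ell\times\ell$ board with $\ell\ge3$, two states with the blank in the same cell are connected if and only if they differ by an even permutation (Johnson and Story, 1879; Wilson, 1974).
- **(F2)** There is a constant $c_0$ such that connected states of the $\ell\times\ell$ puzzle are at most $c_0\ell^3$ moves apart (Parberry, 1995).
- **(F3)** Call a path of length $j$ in $G$ a *bridge* if the rows $y_0,\dots,y_j$ of the blank satisfy $y_0<y_i\le y_j$ for $1\le i\le j$. There are $\mu^{j-o(j)}$ bridges of length $j$ from each state.

Fact (F3) is an instance of Theorem 4.3 of Grimmett and Li (2018), which says that bridges have growth rate $\mu$ on any quasi-transitive graph with a unimodular graph height function. The row of the blank is such a function, because the group of $G$ acts freely and transitively and preserves row differences.

**Definition 1 (Rooms and faces).** Let $P$ be a rectangle of cells and $s$ a state with the blank in $P$. The *$P$-room* of $s$ is the set of states reachable from $s$ by moves inside $P$. A *face* is a room of a $2\times2$ square.

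Two $P$-rooms are equal or disjoint, and the states of a $P$-room agree outside $P$. A face is a cycle of length 12. Within a face, a state is determined by the positions of the blank and of any one of the three tiles. Each edge of $G$ lies on two faces and each state on four. Among any three faces through a state $z$, two share no edge at $z$.

### 3.2 Search Algorithms and Performance

The *level* of a state is its distance from the start in the finite puzzle. Unless the goal set is fixed, a state on level $i$ is a goal with probability $p_i$, independently of all other states.

*DFS tree search with radius $R$* enumerates the paths of at most $R$ moves from the start in depth-first order, and stops at the first goal. This is Algorithm 2 of Everitt and Hutter (2015), with the radius counted in moves. Each enumerated path is a *node* of the search. The *runtime* $T$ is the number of nodes explored.

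**Definition 2 (Randomised move order).** The search is *$\kappa$-random* if, whenever a node is expanded, each available neighbour is tried first with probability at least $\kappa$, conditionally on the goal set and the history.

A uniformly random order is $\frac14$-random. An order that follows an arbitrary heuristic, but is shuffled with probability $\xi$ at each node, is $\frac\xi4$-random.

Whatever the goals and the order,
$$T\le\sum_{r\le R}\sigma_r=\mu^{R+o(R)}.\tag{1}$$

## 4 A Single Chamber

Let $\ell$ be large and even, and let $Q=\{1,\dots,\ell\}^2$. A *chamber* is a room of $Q$ or of a translate of $Q$. By (F1) it has
$$V=(\ell^2)!/2$$
states, with $V/\ell^2$ for each position of the blank. Only $4V/\ell$ edges leave it, since the blank must be on the perimeter.

This section constructs paths that fill a constant fraction of a chamber and branch at rate almost $\mu$. We first find many cycles in a small rectangle. We then attach them to a long, sparse cycle in the chamber.

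### 4.1 Cycles in a Small Rectangle

**Lemma 3 (Confined cycles).** *For every $\varepsilon\in(0,1)$ there are a rectangle $B$, a pair $e$ of adjacent cells in its bottom row, and an integer $m\ge|B|/\varepsilon$ with the following property. Every edge of $G$ that moves the blank across $e$ lies on at least $\mu^{(1-\varepsilon)m}$ cycles of length $m$ on which the blank stays in $B$ and visits no cell of the bottom row outside $e$.*

The blank will shuttle between two cells. Two counters, stored in the tiles, prevent it from repeating a state.

*Proof.* Let $j$ be large. Append the move $\mathsf N$ to each bridge of length $j$, and keep the words with the most common final cell. By (F3), this gives a set $\mathcal P$ of $\mu^{j-o(j)}$ words that take the blank from a cell $A$ to a cell $A'$ through rows strictly between the two. They use a *work area* of $O(j^2)$ cells.

Let $b=\lceil j^{0.9}\rceil$. The *lower register* is a rectangle with 2 columns and $3b-1$ rows that has $A$ as a top corner. The *upper register* has 2 columns and $3b+2$ rows, with $A'$ as a bottom corner. A *turn* takes the blank once clockwise round a register, starting at $A$ or $A'$. It cyclically shifts the $6b-3$ or $6b+3$ tiles of that register and changes nothing else.

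A *round* consists of an upward pass by a word of $\mathcal P$, an upper turn, a downward pass by the inverse of a word of $\mathcal P$, and a lower turn. Perform
$$\rho=\operatorname{lcm}(6b-3,6b+3)=3(4b^2-1)$$
rounds, choosing the $2\rho$ words freely.

In round $i$, where $0\le i<\rho$, the registers have been shifted by $(i,i)$ during the upward pass and by $(i,i+1)$ during the downward pass. These $2\rho$ pairs are distinct modulo $(6b-3,6b+3)$. For passes in the same direction this follows from the choice of $\rho$. For opposite directions it follows by reducing modulo 3. So different passes share no state.

A state in the interior of a turn has the blank outside the work area. Undoing the partial turn identifies the round. Thus no state is repeated, except that the last may equal the first.

At the end, both registers are restored. Since $\rho$ is odd, the first $\rho$ passes lead from $A$ to $A'$, and so do the last $\rho$ passes read backwards. The walk closes exactly when these two sequences have the same effect on the work area. There are $\exp(O(j^2\log j))$ possible effects. By the Cauchy–Schwarz inequality, at least
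$$|\mathcal P|^{2\rho}\exp(-O(j^2\log j))$$
choices give a cycle. The common length is $m=(2+o(1))\rho j=\Theta(j^{2.8})$, so this number is $\mu^{m-o(m)}$.

All these cycles end with the same turn, which fixes their starting point and orientation. Different choices therefore give different cycles. Their bounding rectangle $B$ has $O(j^2)=o(m)$ cells. Its bottom row is visited only in the two lowest cells $e$ of the lower register. The common final turn contains an edge across $e$, and by homogeneity of $G$ any edge across $e$ can take its place. ∎

### 4.2 A Sparse Connected Set of Cyclic Orders

Let $\Delta$ be odd. Rotating a list of $\Delta$ tiles is then an even permutation, so cyclic orders have a parity. Let $\Gamma$ be the graph whose vertices are the cyclic orders of one parity, and whose edges are those of the *triangles*
$$\{\cdots abc\cdots,\ \cdots bca\cdots,\ \cdots cab\cdots\}.$$
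Its degrees lie between $\lfloor\Delta/3\rfloor$ and $2\Delta$. Its diameter is at most $\Delta^2$: the tiles can be moved into place one at a time, and the last two are then correct by parity.

Keep each vertex independently with probability $\delta$. Two kept vertices are *linked* if they lie in one of these triangles whose third vertex is not kept. They are *joined* if a chain of links connects them.

**Lemma 4 (Giant class).** *Fix $\delta\in(0,1)$. With probability tending to 1 as $\Delta\to\infty$, some class of joined vertices has size $(\delta+o(1))|\Gamma|$.*

*Proof.* Call a pair of vertices *bad* if both are kept but they are not joined.

First let $u=u_0,\dots,u_j=v$ be a shortest path with $1\le j\le3$. Let $y_i$ be the third vertex of the triangle used in step $i$. No $y_i$ lies on the path, since the path is shortest. The steps involve at most nine tiles, so $u$ has at least $\lfloor\Delta/3\rfloor-9$ disjoint consecutive triples $\tau$ that avoid those tiles. Write $w^\tau$ for $w$ with $\tau$ rotated once. This operation commutes with the steps of the path.

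Consider the event that $u_0^\tau,\dots,u_j^\tau$ are kept, while $y_1^\tau,\dots,y_j^\tau$, $u^{\tau\tau}$ and $v^{\tau\tau}$ are not. It has probability at least $\delta^4(1-\delta)^5$. If it occurs and $u,v$ are kept, then $u,u_0^\tau,\dots,u_j^\tau,v$ is a chain of links. Different triples involve disjoint sets of vertices, so these events are independent. Hence $(u,v)$ is bad with probability $e^{-\Omega(\Delta)}$.

For general $u,v$, take a path $w_0,w_1,\dots$ of length at most $\Delta^2$ between them. By a union bound over polynomially many events, the following hold with probability $1-e^{-\Omega(\Delta)}$:

- Every $w_i$ has a kept neighbour.
- No pair from the closed neighbourhoods of $w_i$ and $w_{i+1}$ is bad.

In that case $(u,v)$ is not bad.

With probability tending to 1, there are thus $o(|\Gamma|^2)$ bad pairs and $(\delta+o(1))|\Gamma|$ kept vertices. Some kept vertex is then joined to all but $o(|\Gamma|)$ of the others. ∎

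### 4.3 Crossing a Chamber

**Proposition 5 (Chamber crossings).** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all large even $\ell$. There are an integer $M$ with $cV\le M\le2V$ and two states $d^-,d^+$ of a $Q$-room such that:*

1. *the blank is at $(1,\ell/2)$ in $d^-$ and at $(\ell,\ell/2)$ in $d^+$;*
2. *$d^-$ and $d^+$ differ in a cell that is not on the perimeter of $Q$;*
3. *at least $\mu^{(1-\varepsilon)M}$ paths of length $M-4$ lead from $d^-$ to $d^+$ inside the chamber.*

We call $d^-$ and $d^+$ the *doors*.

*Proof.* Take $B,e,m$ from Lemma 3 with $\varepsilon'=\varepsilon/10$. Put $\delta=1/(8\,|B|!)$ and $\Delta=\ell^2-1$.

*Circuits.* Let $H$ be the Hamiltonian cycle of $Q$ that runs up column 1, right along row $\ell$, and then snakes down row by row through columns $2,\dots,\ell$. Moving the blank along $H$ preserves the cyclic order of the tiles on $H$, and restores the state after exactly $\Delta$ laps. The chamber is thereby partitioned into cycles of length $\ell^2\Delta$, which we call *circuits*. By (F1), the circuits correspond to the vertices of $\Gamma$.

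Let $q$ be the bottom right $2\times2$ square of $Q$. Three of its sides belong to $H$. A face over $q$ therefore consists of three paths of length 3, lying on three circuits, and three connecting edges. The three circuits form one of the triangles of $\Gamma$, and each of those triangles arises in this way.

*Sites.* Place at least $\ell^2/(2|B|)$ disjoint translates of $B$ in $\{3,\dots,\ell-2\}^2$. A *site* is a stretch of a circuit on which the blank traverses the bottom row of one translate. The *room of the site* is the room of that translate which contains it. Every circuit has the same number of sites, and the total number is $J_0\ge V/(2|B|)$.

A circuit meets the room of one of its own sites only in that site. To see this, consider the cells of $H$ just before and just after the site. Both lie outside the translate, so their contents are constant on the room. Along the circuit, each cell holds each tile during a single interval of $\ell^2-1$ states. For the first cell, the relevant interval begins where the site begins. For the second, it ends where the site ends. The two intervals intersect exactly in the site.

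*Selection.* Keep each circuit with probability $\delta$. Call a site on a kept circuit *private* if no other kept circuit meets its room. A room has at most $|B|!$ states. So the expected number of non-private sites on kept circuits is at most $\delta^2|B|!\,J_0=\delta J_0/8$. By Markov's inequality and Lemma 4, some outcome has a class $\mathcal C$ of $(\delta+o(1))|\Gamma|$ joined circuits carrying
$$J\ge\delta J_0/2\ge\delta V/(4|B|)$$
private sites.

Choose a spanning tree of links in $\mathcal C$, and for each link a face over $q$ that realises it. These faces are disjoint. Each meets exactly two kept circuits, in one path each. Taking the symmetric difference with such a face merges two cycles into one and preserves their total length. Doing so along the tree produces a single cycle $Z$ with
$$|Z|\le2\delta V\le8|B|J.$$
It coincides with the circuits of $\mathcal C$ wherever the blank is outside $q$.

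*Doors.* Choose a stretch of $Z$ on which the blank follows $H$ from $(1,\ell/2)$ through the top rows to $(\ell,\ell/2)$, in less than one lap. Let $d^-$ and $d^+$ be its ends. The stretch passes the cell $(3,\ell-1)$ exactly once and so changes its content. The rest of $Z$ is a path between $d^-$ and $d^+$ with $J'\ge J-\ell^2$ private sites.

*Counting.* In each of these sites, replace the edge across $e$ by the rest of a cycle from Lemma 3. The cycle lies in the room of the site and meets the site only in that edge. The room contains no other state of $Z$, and it follows that the rooms of different private sites are disjoint. All combinations of replacements therefore give paths.

There are at least $\mu^{(1-\varepsilon')mJ'}$ of them, and they have a common length, which we call $M-4$. For large $\ell$,
$$\frac{\delta V}{8|B|}\le J'\le M\le2V,\qquad M\le(m+9|B|)J'\le(1+9\varepsilon')mJ'.$$
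So the number of paths is at least $\mu^{(1-10\varepsilon')M}$, and we may take $c=\delta/(8|B|)$. ∎

## 5 Multiple Chambers

We now put $k$ chambers in a row and enclose them by a single short path.

**The model.** Let $Q_i$ be $Q$ shifted east by $(i-1)(\ell+3)$ columns. Start with the chamber and doors $d_1^\pm$ of Proposition 5. Given $d_i^+$, put $d_{i+1}^-=d_i^+\mathsf E^4$. The five states along these moves form a *corridor*, which is a room of a rectangle with one row and five columns. Chamber $i+1$ is the $Q_{i+1}$-room of $d_{i+1}^-$. Its door $d_{i+1}^+$ is reached from $d_{i+1}^-$ by the words of Proposition 5.

Let $X$ be the union of the $k$ chambers and $k-1$ corridors. A *boundary state* is a state outside $X$ that has a neighbour in $X$.

### 5.1 Fences

**Lemma 6 (Faces meeting $X$).**

1. *A face that meets $X$ without being contained in it meets $X$ in a path.*
2. *If a state $z\notin X$ lies on two faces that meet $X$, then these faces share an edge from $z$ to $X$.*

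*Proof.* *One room.* Let $U$ be one of the chambers or corridors, with rectangle $P$. Call the tiles that lie outside $P$ in the states of $U$ *foreign*, and call their cells their *homes*.

Let $f$ be a face that meets $U$, over a square $q\not\subseteq P$. Then $q\cap P$ is one cell or two adjacent cells. For each of these cells, $f\cap U$ contains a state with the blank there. These are the only states of $f$ with all foreign tiles at home, because the blank and one tile determine a state of $f$. So $f\cap U$ is a vertex or an edge, and every other state of $f$ has a displaced foreign tile.

Suppose $z\notin U$ lies on two faces that meet $U$, over squares $q\ne q'$. Take a foreign tile that is displaced in $z$. Outside $q$, the state $z$ agrees with a state of $U$. So both the home and the present cell of the tile lie in $q$, and likewise in $q'$. These two cells make up $q\cap q'$. The blank also lies in $q\cap q'$, so it occupies the home.

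Sliding the tile home gives a state $z'$ on both faces. If $z'$ were outside $U$, the same argument would place a displaced foreign tile in $q\cap q'$. But the only tile there is at home. Hence $z'\in U$.

*Two rooms.* Let a chamber $F$ over $Q_i$ and a corridor $C$ share the door $d$. Let $u$ be the cell of the blank in $d$, and $v$ the next cell of the corridor. We note:

$(*)$ A face that meets $C$, and whose square meets $Q_i$, contains $d$.

Indeed, it contains the state of $C$ with the blank at $u$ or at $v$, and in the second case its square also contains $u$.

A face meets at most one chamber and one corridor. If it meets both, the two intersections share a door by $(*)$. This proves part 1.

For part 2, it remains to exclude that two faces $f,f'$ through $z$ meet $X$ but meet no common chamber or corridor. Their squares overlap. So we may assume that $f$ meets $F$ but not $C$, and $f'$ meets $C$ but not $F$, with $F$ and $C$ as above.

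By $(*)$, the square of $f'$ misses $Q_i$. Thus $z$ agrees with $d$ on $Q_i\setminus\{u\}$, and its cell $u$ holds the tile $t$ that $d$ has at $v$. Since $t$ is foreign to $F$, the square of $f$ contains $u$ and $v$. The blank of $z$ is in one of the two cells of this square outside $Q_i$. Move it to $v$ if necessary, and then to $u$.

The resulting state of $f$ has the blank at $u$ and $t$ at home, so it lies in $F$. It agrees with $d$ on $Q_i$, so it equals $d$. Then $f$ meets $C$, a contradiction. ∎

For each face $f$ as in part 1, call the path $f\setminus X$ an *arc*. By part 2, no state outside $X$ lies on three faces that meet $X$. So a boundary state has exactly one edge to $X$, is an end of exactly two arcs, and lies on no other arc. Every other state of an arc lies on that arc alone.

The arcs therefore form disjoint cycles that cover all boundary states. We call these cycles *fences*. There are $O(kV/\ell)$ boundary states and each arc has at most 10 edges, so the fences have total length $O(kV/\ell)$.

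To identify the fences, move the blank round the perimeter of $Q_i$ until the state recurs. This takes $4\ell-5$ laps. We call the resulting cycle in the chamber a *rim*. Each chamber has
$$\nu=\frac{V}{\ell^2(4\ell-5)}$$
rims. Its two doors lie on different rims, by part 2 of Proposition 5.

The path $f\cap X$ belonging to an arc is of one of four kinds:

- a rim edge not incident with a door;
- a single rim state with the blank in a corner;
- a rim edge and a corridor edge that meet at a door;
- a corridor edge not incident with a door.

Consecutive arcs share an edge leaving $X$. So a fence runs alongside a rim, and turns along a corridor exactly at a door. There is one fence for each rim without a door. There is also one for each corridor, which runs along both sides of the corridor and all the way round the rims at its two ends.

### 5.2 Joining the Fences

A chamber has only $O(V/\ell^3)$ rims. We can therefore afford to give each connection between fences its own serial number, written in the tiles below the chamber.

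**Proposition 7 (Trap).** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $\ell_0$ such that each even $\ell\ge\ell_0$ has an integer $M\in[cV,2V]$ with the following property. For every $k\ge1$ there are a set $X$ of states and a path $\omega$ in $G$ such that:*

- *(a) $\omega$ contains all boundary states of $X$, and its last state is its only state in $X$;*
- *(b) $\omega$ has length at most $\varepsilon kM$, and $X$ is connected with $|X|\le2kV$;*
- *(c) at least $\mu^{(1-\varepsilon)kM}$ paths of length at most $kM$ start at the last state of $\omega$ and stay in $X$;*
- *(d) if $\omega$ starts with the blank at $(0,0)$, then the blank lies in $[0,h]\times[-h,h]$ throughout $\omega$ and $X$, where $h=k\ell^3$ and $h+1\le\varepsilon kM$.*

*Proof.* Take $c,M$ from Proposition 5 and $X$ as above. We merge the fences into one cycle, treating the chambers from west to east. In the current chamber, use the coordinates of $Q$, and let $u=(\ell/2,1)$ and $v=(\ell/2+1,1)$.

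*Ordering the rims.* On each rim choose a state with the blank at $u$. Every state of the chamber is within $\ell/2$ moves of a rim. So the rims form a connected graph when those at distance at most $\ell+1$ in the chamber are made adjacent. A rim has fewer than $16\ell^2$ states. List the chosen states as $s_1,\dots,s_\nu$ in preorder of a spanning tree, and put $s_{\nu+1}=s_1$. Let $\pi_j$ be a shortest word inside $Q$ from $s_j\mathsf E$ to $s_{j+1}$. Then $\sum_j|\pi_j|=O(\ell^2\nu)$.

*Marks.* Let $\alpha=\mathsf S^3\,\mathsf{SWNE}\,\mathsf N^3$. Applied at $u$, it stays in columns at most $\ell/2$. Its net effect is to cycle three tiles in rows $-2$ and $-3$. We call this the *left mark*.

Next choose $\nu$ grid cycles with distinct sets of cells. They pass through the cell three steps below $v$, lie in rows at most $-2$ and columns $\ell/2+1$ to $\ell/2+3$, and have length $O(\log\nu)$. For example, go down the first column and up the second, and encode one bit in each pair of rows by an optional detour through the third.

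Let $\gamma_j$ consist of $\mathsf S^3$, one lap of the $j$th cycle, and $\mathsf N^3$. Applied at $v$, it displaces exactly the tiles on that cycle other than the one in its starting cell. We call this *right mark $j$*. The right marks are all different.

*Connectors.* From $s_j$, follow the word
$$\alpha\ \ \mathsf E\ \ \gamma_j\ \ \pi_j\ \ \alpha^{-1}\ \ \mathsf E\ \ \gamma_j^{-1}.$$
Both marks are made and then erased, so the walk ends at $s_{j+1}\mathsf E$. Remove its first and last states. What remains is *connector $j$*, which leads from $s_j\mathsf S$ to $s_{j+1}\mathsf{ES}$.

A state of a connector determines both $j$ and the part of the word to which it belongs:

| Part | Blank | Identifying information |
|---|---|---|
| $\alpha$ | below $Q$, left half | no right mark; $Q\setminus\{u\}$ as in $s_j$ |
| $\alpha^{-1}$ | below $Q$, left half | right mark $j$ |
| $\gamma_j$ | below $Q$, right half | left mark; $Q\setminus\{v\}$ as in $s_j\mathsf E$ |
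| $\gamma_j^{-1}$ | below $Q$, right half | no left mark; $Q\setminus\{v\}$ as in $s_{j+1}\mathsf E$ |
| first $\mathsf E$ | in $Q$ | left mark only; $Q$ as in $s_j$ or $s_j\mathsf E$ |
| $\pi_j$ | in $Q$ | left mark and right mark $j$ |
| second $\mathsf E$ | in $Q$ | right mark $j$ only |

No part repeats a state. The word $\pi_j$ is shortest, and in the other parts the blank revisits a cell only after a mark has been made or erased. So the connectors are disjoint paths. Connectors of different chambers have the blank in different columns.

Every interior state of a connector has a mark, or has the blank in a row at most $-1$. The states of $X$ and of the fences leave those rows untouched. Hence the connectors avoid $X$ and meet the fences only at their ends.

*Merging.* The face through $s_j$ over the square containing $u$, $v$ and the two cells below them has an arc from $s_j\mathsf S$ to $s_j\mathsf{ES}$. These $\nu$ arcs lie on different cycles. The cycles are the fences of the rims without doors and, where present, the fence of the eastern corridor and the cycle already built to the west.

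Delete the interiors of the $\nu$ arcs and add the connectors. This merges the $\nu$ cycles into one and removes no boundary state. The added length is
$$O\big(\nu(\ell^2+\log\nu)\big)=O(V\log\ell/\ell),$$
since $\log\nu=O(\ell^2\log\ell)$.

After the last chamber we have a single cycle that avoids $X$ and contains all boundary states. Its length is $O(kV\log\ell/\ell)$. It contains the edge between $d_1^-\mathsf W$ and $d_1^-\mathsf{WN}$. Let $\omega$ start at $d_1^-\mathsf{WN}$, go the long way round to $d_1^-\mathsf W$, and step to $d_1^-$.

This gives (a). Since $M\ge cV$ with $c$ independent of $\ell$, (b) holds for large $\ell$. Concatenating crossings from Proposition 5 with the corridors gives (c). Finally, the blank starts in column 0, and it stays in columns $0$ to $k(\ell+3)$ and rows $-O(\ell^2\log\ell)$ to $\ell+1$. This gives (d) for large $\ell$. ∎

## 6 Runtime on the N-Puzzle

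### 6.1 DFS Analysis

Call a node an *eastern record* if its last state is the only state on its path with the blank in that column or further east. Records in the other directions are defined in the same way. The root is a record in every direction.

**Lemma 8 (Entering a trap).** *Let $\varepsilon,\ell,M,k,h$ be as in Proposition 7, and let $n\ge2h+1$. Suppose the search is at an eastern record, with at least $h+1$ columns to the east and at least $(1+2\varepsilon)kM$ moves of its radius left. Then there are a continuation $\omega'$ of length at most $2\varepsilon kM$ and a copy of $X$ with the following properties.*

1. *If the search follows $\omega'$, it explores at least $\mu^{(1-\varepsilon)kM}$ nodes before leaving $X$, unless it finds a goal first.*
2. *All states of $\omega'$ and $X$ are within $c_1h^3$ moves of the current state, where $c_1$ is an absolute constant.*

*The same holds in the other three directions.*

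*Proof.* Move the blank vertically, by at most $h$ steps, until it has $h$ rows on either side. Move it once east, and then follow $\omega$. By (d), all states of $\omega$ and $X$ fit on the board and have the blank strictly east of the earlier path. So the continuation is self-avoiding, and $X$ is disjoint from the earlier path.

By (a), all further continuations stay in $X$. By (b) and (c), at least $\mu^{(1-\varepsilon)kM}$ of them fit within the radius. Part 2 follows from (F2), applied to a square of side $2h+1$ on the board that contains the rectangle in (d). ∎

**Theorem 9 (DFS runtime tail).** *For all $\varepsilon,\kappa\in(0,1)$ there are $p^*>0$ and $r_0$ with the following property. Let $r_0\le r\le R$, let $n\ge r^\varepsilon$, and let $p_i\le p^*$ for all $i\le r^\varepsilon$. Then from any start state, $\kappa$-random DFS tree search satisfies*
$$P\big(T\ge\mu^{(1-\varepsilon)r}\big)\ge e^{-\varepsilon r}.$$
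*The same bound holds for any fixed goal set with no goal on the levels $i\le r^\varepsilon$.*

*Proof.* Choose $\theta>0$ with $4\theta\le\varepsilon$ and $\kappa^{2\theta}\ge e^{-\varepsilon/2}$. Apply Proposition 7 with $\theta$ in place of $\varepsilon$. Let $\ell$ be the largest even integer with $(\ell^2)!\le\theta r$. For large $r$ we have $\ell\ge\ell_0$ and $M\le\theta r$. Put
$$k=\left\lfloor\frac r{(1+2\theta)M}\right\rfloor,\qquad\text{so that}\qquad kM\ge(1-3\theta)r.$$

By maximality of $\ell$,
$$k\le\frac r{cV}\le\frac{2\,((\ell+2)^2)!}{c\,\theta\,(\ell^2)!}=\ell^{O(\ell)}.$$
Since $r\ge(\ell^2)!$, it follows that $h=k\ell^3=r^{o(1)}$. So for large $r$ we have $n\ge2h+3$ and $c_1h^3\le r^\varepsilon$. Lemma 8 applies at the root, either eastwards or westwards.

The path $\omega'$ and the set $X$ lie on levels at most $r^\varepsilon$ and contain at most $(1+2/c)r$ states. Choose $p^*$ with $(1-p^*)^{1+2/c}\ge e^{-\varepsilon/2}$. Then none of these states is a goal, with probability at least $e^{-\varepsilon r/2}$. For a fixed goal set as in the statement, this is certain.

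Given such a goal set, the search begins by following $\omega'$ with probability at least $\kappa^{2\theta r}\ge e^{-\varepsilon r/2}$. In that case
$$T\ge\mu^{(1-\theta)(1-3\theta)r}\ge\mu^{(1-\varepsilon)r}.\qquad∎$$

**Corollary 10 (Expected DFS runtime).** *Fix $\eta,\kappa>0$. Let $R\to\infty$, with $n\ge R^\eta$ and $\max_{i\le R^\eta}p_i\to0$. Then $\kappa$-random DFS tree search has*
$$\mathbb E[T]=\mu^{R+o(R)}.$$
*The same holds for fixed goal sets with no goal on the levels $i\le R^\eta$.*

*Proof.* The upper bound is (1). For each small $\varepsilon>0$, Theorem 9 with $r=R$ gives $\mathbb E[T]\ge(e^{-\varepsilon}\mu^{1-\varepsilon})^R$ once $R$ is large. ∎

The version for fixed goal sets covers a single goal level $g>R^\eta$ with any goal probability, also after conditioning on the existence of a goal.

### 6.2 BFS Analysis

BFS graph search, stopped after level $R$, finds a goal whenever DFS with radius $R$ does. Even its worst case has a smaller exponent.

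**Proposition 11 (BFS worst case).** *There is a constant $\beta<\mu$ such that, on every board, the levels $0,\dots,R$ contain at most $\beta^{R+o(R)}$ states.*

*Proof.* It suffices to bound the number $a_r$ of states at distance $r$ from the start in $G$. Fix a shortest path to each of them.

For $i=30,60,\dots$ with $i\le r$, choose a face containing the $i$th edge of the path. Its states are at distances between $i-6$ and $i+6$ from the start. So the faces are disjoint, and so are the stretches between the first and last visits of the path to each face. The ends of such a stretch are joined by two routes round the face, and at least one of them differs from the stretch. Substituting that route preserves self-avoidance and adds at most 10 moves.

Make the substitution at any $\lfloor\theta r\rfloor$ of the positions. Different endpoints or different sets of positions give different paths. Hence
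$$a_r\binom{\lfloor r/30\rfloor}{\lfloor\theta r\rfloor}\le\mu^{(1+10\theta)r+o(r)},\qquad\text{so}\qquad a_r\le\big(\mu\,(30\theta\mu^{10})^\theta\big)^{r+o(r)}.$$
Take $\theta=1/(60\mu^{10})$ and $\beta=2^{-\theta}\mu$, and sum over $r\le R$. ∎

Under the assumptions of Corollary 10, BFS therefore wins in expectation by an exponential factor, whatever the goal probabilities on the deeper levels.

The gap is wider when all $p_i$ equal a small constant $p>0$. BFS then has expected runtime at most $1/p$. Theorem 9 with $\varepsilon=1/10$ gives $\mathbb E[T]\ge1.6^R$ for DFS, provided that $p\le p^*$, $n\ge R^{1/10}$ and $R$ is large.

### 6.3 Typical Runs and Restarts

The bound on the expectation uses one large and unlikely trap. A run that travels far also has many chances to build a small one.

**Theorem 12 (Time to reach a level).** *For all $\kappa\in(0,1)$ and $K\ge1$ there is $g_0$ such that the following holds for $g\ge g_0$. For every board, start state, goal set and radius, the probability that $\kappa$-random DFS tree search reaches level $g$ within its first $g^K$ nodes is at most $\exp(-g^{1/4})$.*

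*Proof.* Choose $\theta\le1/2$ with $4\theta K\log_2(1/\kappa)<1/24$. Apply Proposition 7 with $\theta$, and fix one admissible $\ell$ and its $M$. Let $k$ be the least integer with $\mu^{(1-\theta)kM}\ge g^K$. Then $kM\le2K\log_2g+M$. So $h$ and $\lambda=\lceil2\theta kM\rceil$ are $O(\log g)$, and $\kappa^\lambda\ge g^{-1/24}$ for large $g$.

Call a node an *opportunity* if its last state has level at most $g/2$ and Lemma 8 applies to it in some direction. At an opportunity, with conditional probability at least $g^{-1/24}$, the search follows $\omega'$ to its end or halts on the way. We then say that it is *caught*. A search that is caught stays on levels at most $g/2+c_1h^3<g$ for its next $g^K$ nodes, or until it halts.

Suppose the search reaches level $g$, and consider its path when it first does so. Let $w=\lfloor(g/(2c_0))^{1/3}\rfloor$. By (F2), $n>w$. As long as the cells visited by the blank along the path fit in a $w\times w$ square, the level is at most $g/2$. At least $g/2$ moves of the radius then remain.

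The bounding box of these cells must eventually outgrow the square. So at least $w-1$ nodes on the path are records while it still fits. In each direction, at most $h+1$ records are too close to the edge of the board for Lemma 8. For large $g$, at least $w/2$ opportunities therefore precede the first visit to level $g$.

Select opportunities greedily in the order of exploration, each more than $\lambda$ steps after the previous one. Whether the search is caught at one of them is decided before the next is selected. To reach level $g$ within $g^K$ nodes, it must escape the first $\lfloor w/(2\lambda+2)\rfloor$ selected opportunities. This has probability at most
$$\big(1-g^{-1/24}\big)^{\lfloor w/(2\lambda+2)\rfloor}\le\exp\big(-\Omega(g^{7/24}/\log g)\big)\le\exp(-g^{1/4}).\qquad∎$$

**Corollary 13 (Restarts).** *Let $\kappa$-random DFS tree search be restarted from the start state, with cutoffs and radii chosen arbitrarily and adaptively. For $g\ge g_0$, it reaches level $g$ within a total of $g^K$ nodes with probability at most $g^K\exp(-g^{1/4})$.*

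*Proof.* At most $g^K$ runs begin in this time. Apply Theorem 12 to each, conditionally on the earlier runs. ∎

By comparison, if $n\ge2g+1$, a simple random walk reaches level $g$ in $O(g^2)$ expected moves, because the level is at least the displacement of the blank.

### 6.4 Discussion

We can compare Corollary 10 directly with the estimate for DFS tree search in Section 6.1 of Everitt and Hutter (2015). Take a uniformly random move order and $n=2R+1$. Start with the blank in the centre, and let $p_i=p$ on every level.

Let $\delta_j$ be the first node with path length $j$. Their upper estimate is $\sum_j|\bar S_j|\psi_j$. Here $|S_j|$ and $|\bar S_j|$ are the expected numbers of states fewer than $R-j$ moves from $\delta_j$, counted without and with repetition. Their definition of $\psi_j$ gives $\psi_j\le(1-p)^{|S_{j+1}|}$.

Different words in two fixed perpendicular directions lead to different states. So for $x=R-j\ge2$, the $j$th term is at most $4^x\exp(-p\,2^{x-2})$. The whole sum is $O(p^{-2})$. With $p=R^{-3}$, the estimate is $O(R^6)$, whereas the true expectation is $\mu^{R+o(R)}$.

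Their hypothesis that a goal is unlikely to be found before $\delta_R$ does hold in this example. Run the search without goal tests. A state explored before $\delta_R$, but not on the path to it, lies in a finite component of $G$ with part of that path removed. Repeated eastward moves from the state must hit the path, and they do so within $2R$ steps. There are thus $O(R^2)$ such states, and a goal precedes $\delta_R$ with probability $O(1/R)$.

What cannot be retained is the treatment of the first descent as typical: that it takes about $R$ steps, and that the node counts below it may be replaced by their means.

## 7 Summary and Outlook

**Summary.** The N-puzzle contains traps whose walls are arbitrarily short relative to their volume, and whose interiors branch almost as fast as the whole puzzle. When the board has side at least $R^\eta$ and goals are sparse on the first $R^\eta$ levels, randomised DFS tree search therefore has expected runtime $\mu^{R+o(R)}$. In this regime no valid upper estimate can improve on the worst-case exponent, and BFS is exponentially faster in expectation. Smaller traps make typical runs superpolynomial in the level to be reached, with or without restarts.

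**Limitations and open questions.** The chambers have $(\ell^2)!/2$ states for a large $\ell$, so the radii at which our bounds apply are enormous. The bounds do not conflict with the 8-puzzle experiments of Everitt and Hutter, and they say nothing about the 15-puzzle. They also do not cover deterministic move orders.

Three questions remain. The first is the smallest board on which traps affect the mean runtime. The second is the true order of the typical time to reach level $g$, for which Theorem 12 gives only a superpolynomial lower bound. The third is whether the average case attains the worst-case exponent on every one-ended amenable Cayley graph. Such graphs have sets with small boundary, as the chambers do, but our constructions of the crossings and the wall use the tiles.

## A List of Notation

| Symbol | Meaning |
|---|---|
| $n$ | Side of the board |
| $G$ | Puzzle graph on the infinite board |
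| $\mu$ | Connective constant of $G$ |
| $R$, $T$ | Radius and runtime of DFS tree search |
| $p_i$ | Goal probability on level $i$ |
| $\kappa$ | Least probability that an available move is tried first |
| $\ell$, $V$ | Side and number of states of a chamber |
| $d^-$, $d^+$ | Doors of a chamber |
| $M$ | Length of one chamber crossing plus one corridor |
| $k$ | Number of chambers in a trap |
| $\nu$ | Number of rims in a chamber |
| $X$, $\omega$ | The trap and the path that encloses it |
| $h$ | Bound on the extent of a trap on the board |
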